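\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[Removing the Monte Carlo error from tensor-network sketching]{Removing the Monte Carlo error from tensor-network sketching methods for Fokker--Planck equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Khoo and Yu solve high-dimensional Fokker--Planck equations by alternating a simulation of $N$ particles with tensor-train sketching. Their error bound contains a variance term of order $N^{-1/2}$. In this paper, we remove that term for transition kernels given as matrix product operators, which covers few-body drifts in any geometry. In our iteration the particles carry only what the compression discards, and the $\ell_1$ error decays geometrically down to a multiple of the approximation error. A low-rank stationary distribution that is visible to the sketches is therefore computed to accuracy $\varepsilon$ at a cost polynomial in $\log(1/\varepsilon)$, whereas simulation alone needs $\Omega(\varepsilon^{-2})$ steps. We assume nothing about the intermediate distributions, and we need neither reversibility nor a long time step. We also bound the error of the transient solution, and for metastable systems with low-rank slow modes we reduce the dependence on the mixing time to a logarithm.
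\end{abstract}

\maketitle

\section{Introduction}

Fokker--Planck equations and master equations govern many-particle systems in statistical mechanics, chemistry and biology. With $d$ variables and $n$ grid points per variable, the solution has $n^d$ entries and can only be handled in compressed form. For example, \cite{dko,co} store it as a matrix product state (MPS), or tensor train (TT). Monte Carlo methods store it as a population of random walkers, which are cheap to move but noisy.

Chen, Khoo and Yu \cite{cky} join the two representations. Each of their iterations draws $N$ walkers from the current MPS/TT $\phi_{\theta_t}$, moves them with a Markov kernel $P$, and fits a new MPS/TT by the sketching technique of \cite{hur}. Their main theorem bounds the Frobenius distance to the stationary distribution $\phi^\star$, with high probability, by
\begin{equation}\label{eq:old}
\|\phi_{\theta_t}-\phi^\star\|_F\le a^t\|\phi_{\theta_0}-\phi^\star\|_F+2d\bar\nu(1+\bar\nu)^dc_G,\qquad \bar\nu=O(\epsilon_{\rm bias}+\epsilon_{\rm var}).
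\end{equation}
Here $\epsilon_{\rm bias}$ is an approximation error, $\epsilon_{\rm var}$ is of order $N^{-1/2}$, and $c_G$ is a product of the norms of $d$ tensor cores. This guarantee is limited in two ways:
\begin{enumerate}
\item The variance term does not decay with $t$. Each further digit of accuracy costs a hundred times more walkers, and the factor $c_G$ can be exponential in $d$.
\item The hypotheses are strong. Every random iterate $P\phi_{\theta_t}$ must have sketches close to those of an MPS/TT whose sketch matrices have condition number one. Moreover, $a$ is the second eigenvalue of $P$ times $\max\phi^\star/\min\phi^\star$. This ratio is typically exponential in $d$, so $a<1$ forces a long time step.
\end{enumerate}

Other analyses of sketching \cite{thky,pykw}, like those of spectral learning \cite{hkz}, obtain polynomial dependence on $d$. They treat one estimation from independent samples and retain a sampling error. Yu, Zhang and Khoo \cite{yzk} feed the sketched MPS/TT back into a quantum Monte Carlo simulation. In their analysis the fluctuation of the energy vanishes as the MPS/TT improves, but that of the wavefunction does not.

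In other settings, Monte Carlo errors have been reduced by simulating only a correction. This gives geometric convergence in \cite{halton,gm}, where the approximation lies in a fixed linear space whose dimension enters the cost. Signed particles describe the deviation from an equilibrium in \cite{bh}, and a low-rank solution serves as a control variate in \cite{lrr}. Random sparsification \cite{ww} beats the rate $N^{-1/2}$ for nearly sparse solutions, a class that excludes even the uniform distribution.

We bring the idea of simulating a correction to the nonlinear set of MPS/TTs. We apply $P$ to the MPS/TT exactly, as \cite{cky} do in their deterministic scheme for quantum systems, and we hand the part lost in compression to signed walkers. The walkers report to later sketches, so the loss is eventually recovered. Their noise is proportional to the current error and disappears with it. This yields three results:
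\begin{enumerate}
\item Suppose that $\phi^\star$ is within $\epsilon$ in $\ell_1$ of an MPS/TT that is visible to the sketches (Definition~\ref{def:class}). Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:old} with
\[
\|\phi_{\theta_t}-\phi^\star\|_1\le 28K\,2^{-t/\tau}+6K\epsilon .
\]
Here $\tau$ is the mixing time up to a logarithm, and $K$ is linear in $d$ for well-conditioned sketches. There is no variance term. The number of walkers is independent of $\epsilon$ and logarithmic in the time horizon.
\item The same iteration follows the transient solution, with an error that does not accumulate in time (Theorem~\ref{thm:track}).
\item If the chain is metastable and its slow modes have low rank, a restarted version has a cost that depends only on the logarithm of the mixing time (Theorem~\ref{thm:meta}).
\end{enumerate}
To our knowledge, these are the first guarantees for the combination of Monte Carlo and tensor sketching whose cost is polynomial in the number of digits. The price is that $P$ must be given as a matrix product operator. Some access beyond simulation is necessary, as Remark~\ref{rem:lower} shows.

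Section~\ref{sec:background} collects the tensor-network tools. Section~\ref{sec:framework} presents the iteration, and Section~\ref{sec:applications} gives equations and distributions to which it applies. The theorems are stated and proved in Section~\ref{sec:convergence}, and Section~\ref{sec:conclusion} closes with open questions.

\section{Background and Preliminaries}\label{sec:background}

We need to pass from walkers to an MPS/TT and back. This section describes both directions.

\subsection{Tensor networks and notations}

Let $d\ge2$ and write $x_{j:k}=(x_j,\dots,x_k)$.

\begin{defn}
A function $u:[n]^d\to\mathbb R$ is an MPS/TT of rank at most $r$ if $u(x)=\cG_1(x_1)\cdots\cG_d(x_d)$, where each $\cG_k(x_k)$ is a matrix with at most $r$ rows and columns. An operator $P$ is a matrix product operator (MPO) of rank at most $D$ if $P(x,x')=\mathcal P_1(x_1,x_1')\cdots\mathcal P_d(x_d,x_d')$, with matrices of size at most $D$.
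\end{defn}

Rank bounds add under sums and multiply when an MPO is applied \cite{oseledets}. The $k$-th unfolding of $u$ is the matrix $u(x_{1:k};x_{k+1:d})$, and the \emph{mass} of $u$ is $\sum_xu(x)$. For a matrix-valued function $F$ we set
\[
\|F\|_1=\sum_z\|F(z)\|_2,
\]
where $\|\cdot\|_2$ is the spectral norm. For scalar functions this is the $\ell_1$ norm, which dominates the Frobenius norm. If $F$ and $G$ depend on disjoint sets of variables, then $\|FG\|_1\le\|F\|_1\|G\|_1$.

A Markov kernel $P$ acts by $(Pu)(x)=\sum_{x'}P(x,x')u(x')$. It preserves mass and does not increase $\|\cdot\|_1$. We put
\[
\alpha(t)=\max\{\|P^tw\|_1:\ \|w\|_1\le1,\ w\text{ has mass }0\},\qquad \tmix=\min\{t\ge1:\alpha(t)\le1/2\}.
\]
The function $\alpha$ is nonincreasing and submultiplicative. When $\tmix<\infty$, there is a unique stationary distribution $\phi^\star$.

\subsection{Tensor-network sketching}\label{sec:sketching}

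For $1\le k<d$, fix sketch functions $S_k(x_{1:k})$ and $T_k(x_{k+1:d})$. Their values are column vectors of length at most $\tilde r$, scaled to have Euclidean norm at most one. Each entry is a product of univariate functions. In the $c$-cluster basis of \cite{cky}, each entry involves only $c$ variables. With $S_0=T_d=1$, define
\[
M_{j,k}[u](x_{j+1:k})=\sum_{x_{1:j}}\sum_{x_{k+1:d}}S_j(x_{1:j})\,u(x)\,T_k(x_{k+1:d})^\top .
\]
Then $M_{0,d}[u]=u$ and $\|M_{j,k}[u]\|_1\le\|u\|_1$. The \emph{sketches} of $u$ are $A_k[u]=M_{k,k}[u]$ for $1\le k<d$ and $B_k[u]=M_{k-1,k}[u]$ for $1\le k\le d$. We measure them by the seminorm
\[
\|u\|_{\sk}=\max\Big\{\max_k\|A_k[u]\|_2,\ \max_k\|B_k[u]\|_1\Big\}\le\|u\|_1 .
\]

An MPS/TT can be recovered only if the sketches see it. We allow either of two conditions.

\begin{defn}\label{def:class}
Let $u$ be an MPS/TT of rank at most $r$, and let $0<\sigma\le1\le\mu$.
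\begin{enumerate}
\item[(a)] $u$ is \emph{$\sigma$-conditioned} if $\|u\|_1\le2$ and, for $1\le k<d$, the matrix $A_k[u]$ has the same rank as the $k$-th unfolding of $u$ and has no singular value in $(0,\sigma)$.
\item[(b)] $u$ is \emph{$\mu$-observable} if, for $1\le k<d$, there are a row vector $L_k(x_{1:k})$ and a column vector $R_k(x_{k+1:d})$ with $\|L_k\|_1,\|R_k\|_1\le\mu$ and
\[
u=L_k\,M_{k,d}[u]=M_{0,k}[u]\,R_k .
\]
\end{enumerate}
Throughout, $\cC$ denotes one of these two classes, and
\[
K=96d/\sigma^2\quad\text{in case (a)},\qquad K=\mu(9\mu)^{\lceil\log_2d\rceil}\quad\text{in case (b)}.
\]
A function $\phi$ is \emph{$\epsilon$-close to $\cC$} if $\|\phi-u\|_1\le\epsilon$ for some $u\in\cC$.
\end{defn}

Condition (b) is a quantitative $\ell_1$ form of the invertibility condition of \cite{bgcp}. It permits arbitrarily small singular values, which occur whenever correlations build up from a product state. For fixed $\mu$, the constant $K$ is polynomial in $d$.

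Given a noisy function $\hat u$ and a noise level $\nu>0$, we solve the core determining equations of \cite{hur,cky} by truncated singular value decomposition:
\begin{equation}\label{eq:rec}
\cR(\hat u,\nu)=B_1[\hat u]\,Z_1\,B_2[\hat u]\,Z_2\cdots Z_{d-1}\,B_d[\hat u].
\end{equation}
To obtain $Z_k$, we keep those of the $r$ largest singular values of $A_k[\hat u]$ that exceed a threshold $\lambda_k$, and take the pseudoinverse. Thus $\cR(\hat u,\nu)$ has rank at most $r$. The thresholds are chosen as follows:
\begin{enumerate}
\item[(a)] $\lambda_k=\sigma/2$. If $K\nu>2$, we set $\cR(\hat u,\nu)=0$ instead of using \eqref{eq:rec}.
\item[(b)] $\lambda_k=(9\mu)^l\nu$, where $2^l$ is the largest power of two dividing $k$.
\end{enumerate}

\subsection{Sampling from a signed MPS/TT}\label{sec:sampling}

Conditional sampling \cite{dafs} requires a nonnegative MPS/TT. We will have to sample a difference $w$ of two nearly equal MPS/TTs, with noise proportional to $\|w\|_1$. Sampling the two terms separately would not achieve this. We adapt the domain reduction that Bhattacharyya, Cormode, Fu and Meel \cite{bcfm} use to estimate total variation distances.

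Let $a_1,a_2,\dots$ be finitely many nonzero row vectors of length at most $\rho$. Their $\ell_1$ Lewis weights are the positive numbers $q_j$ with
\[
q_j^2=a_jH^\dagger a_j^\top,\qquad H=\sum_l a_l^\top a_l/q_l .
\]
They exist, and a deterministic polynomial-time iteration computes them within a factor $\sqrt2$ \cite{cp}. Note that $\sum_jq_j=\operatorname{tr}(H^\dagger H)\le\rho$. For any vector $v$, Cauchy--Schwarz gives $|a_jv|\le q_j(v^\top Hv)^{1/2}$. Hence $v^\top Hv\le(v^\top Hv)^{1/2}\sum_l|a_lv|$, and so $|a_jv|\le q_j\sum_l|a_lv|$. Normalizing the approximate weights, we obtain a probability vector $p$ with $p_j\ge q_j/(2\rho)$, and therefore
\begin{equation}\label{eq:lewis}
|a_jv|\le2\rho\,p_j\sum_l|a_lv|\qquad\text{for all $j$ and $v$}.
\end{equation}

Now let $w=\cG_1\cdots\cG_d$ have rank at most $\rho$. Start with a list holding the empty prefix with weight one, and do the following for $k=1,\dots,d$:
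\begin{enumerate}
\item Extend each prefix in the list by each value of $x_k$, keeping its weight. Call the resulting pairs of prefix and weight $(z_j,\omega_j)$.
\item Form $a_j=\omega_j(\cG_1\cdots\cG_k)(z_j)$ and drop the pairs with $a_j=0$. If none is left, stop and return no walkers. Otherwise compute $p$ as in \eqref{eq:lewis}.
\item Draw $N$ indices $j$ independently from $p$. The new list consists of the $N$ pairs $(z_j,\omega_j/(Np_j))$.
\end{enumerate}
Each pair $(x,\omega)$ in the last list becomes a walker at $x$ with signed weight $\omega w(x)$.

\section{Proposed Framework}\label{sec:framework}

We want to compute $\phi_t=P^t\phi_0$ and its limit $\phi^\star$. Let $\phi_{\theta_0}=\phi_0,\phi_{\theta_1},\dots$ be any sequence of approximations, with \emph{defects} $\Delta_s=P\phi_{\theta_{s-1}}-\phi_{\theta_s}$. A telescoping sum gives
\begin{equation}\label{eq:duhamel}
\phi_t=P\phi_{\theta_{t-1}}+\sum_{s=1}^{t-1}P^{t-s}\Delta_s .
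\end{equation}
The first term is an MPS/TT, and its sketches can be computed exactly. The terms $P^{t-s}\Delta_s$ may have huge rank, but they are small when the approximations are good. Alg.~\ref{alg:main} represents each of them by one generation of signed walkers, which is removed after $\tau$ steps.

\begin{algorithm}[ht]
\caption{Tensor-network sketching with walkers that carry the defect}\label{alg:main}
\begin{algorithmic}[1]
\Require $\phi_{\theta_0}=\phi_0$, tolerances $\epsilon_0,\dots,\epsilon_T>0$, lifetime $\tau\ge1$, generation size $N$.
\For{$t=1,\dots,T$}
\State Remove generation $t-\tau$, if present. Move every other walker independently by one step of $P$, keeping its weight. Let $W_{s,t}$ be the weighted sum of point masses of generation $s$, and put
\[
\hat\phi_t=P\phi_{\theta_{t-1}}+\sum_{s\ge1,\ t-\tau<s<t}W_{s,t}.
\]
\State Compute $\cR(\hat\phi_t,2\epsilon_t)$. Add the constant function that makes the mass one, and call the result $\phi_{\theta_t}$.
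\State Create generation $t$ by applying the procedure of Section~\ref{sec:sampling} to $\Delta_t=P\phi_{\theta_{t-1}}-\phi_{\theta_t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The iterates may have negative entries. This causes no difficulty, since they are never sampled as probability distributions.

\subsection{Complexity analysis}\label{sec:complexity}

Let $P$ be an MPO of rank at most $D$, and let $\phi_0$ have rank at most $r+1$. Then every iterate has rank at most $r+1$, and every defect has rank at most
\[
\rho=(D+1)(r+1).
\]
At most $N\tau$ walkers are alive at any time. Moving a walker from $x'$ means sampling the nonnegative MPS/TT $P(\cdot,x')$, which costs $O(dnD^2)$. Each entry of a sketch of $\hat\phi_t$ is one MPS/TT contraction plus a sum over the walkers. A new generation requires $d$ computations of Lewis weights, each for at most $nN$ vectors. In exact arithmetic, and with singular value decompositions counted at their usual cubic cost, one iteration therefore takes time polynomial in $d,n,D,r,\tilde r,\tau$ and $N$.

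\section{Applications}\label{sec:applications}

\subsection{Fokker--Planck equation}

Consider $\partial_t\phi=\beta^{-1}\nabla^2\phi-\nabla\cdot(b\phi)$ on a grid with spacing $h$. The drift $b$ need not be a gradient, so in general there is no formula for $\phi^\star$. The upwind scheme is a jump process in which $x_k$ moves to $x_k\pm h$ at rate
\[
\beta^{-1}h^{-2}+h^{-1}\max\{\pm b_k(x),0\},
\]
with jumps off the grid suppressed. Let $Q$ be its generator. Then $P=I+\delta t\,Q$ is a Markov kernel whenever $\delta t$ is less than the inverse of the largest total rate. Its stationary distribution solves $Q\phi^\star=0$ exactly, whatever the value of $\delta t$.

Suppose that $b_k$ depends on $x_k$ and at most $s$ other coordinates. Summing over the values of those coordinates writes the part of $Q$ that moves $x_k$ as a sum of $n^s$ rank-one MPOs. Hence $D\le1+dn^s$ for every ordering of the variables. The double-well potential and the 1D and 2D Ginzburg--Landau potentials of \cite{cky} have $s=0$, $2$ and $4$. The same count applies to master equations with few-body rates.

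\subsection{Distributions visible to cluster sketches}\label{sec:examples}

Take the full $c$-cluster sketch built from an orthonormal basis of $\mathbb R^n$, scaled to unit norm. After an orthogonal change of coordinates, its entries are multiples of indicator functions. Testing $A_k[u]$ against constant unit vectors then shows that $\|A_k[u]\|_2\ge n^{-c}$ for every probability distribution $u$. Suppose that the matrices $A_k[u]$ have the ranks of the unfoldings and satisfy $\|A_k[u]\|_2\|A_k[u]^\dagger\|_2\le\kappa$. Then $u$ is $\sigma$-conditioned with $\sigma=n^{-c}/\kappa$, and $K=96d\kappa^2n^{2c}$. The setting of \cite{cky} is $\kappa=1$.

For examples of observability, let $S_k$ and $T_k$ be the indicator vectors of $x_k$ and $x_{k+1}$. Let $u$ be a hidden Markov model with $r$ hidden states and arbitrary transitions. Assume that each emission matrix $O_k\in\mathbb R^{n\times r}$ has $r$ singular values of size at least $\gamma$. Let the row vector $F_k(x_{1:k})$ list the probabilities of $x_{1:k}$ given the $k$-th hidden state. For a state of probability zero, use any law with the correct last marginal. Then $u=F_kG$ for some $G(x_{k+1:d})$, and $M_{k,d}[u]=O_kG$. So we may take $L_k=F_kO_k^\dagger$, for which $\|L_k\|_1\le r/\gamma$. The construction of $R_k$ is symmetric, and $u$ is $(r/\gamma)$-observable.

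With $O_k=I$, every nearest-neighbor Gibbs distribution on a path is $n$-observable, at every temperature. The same argument applies to every linear combination of $r$ product distributions whose $k$-th marginals are the columns of $O_k$.

\section{Convergence Analysis}\label{sec:convergence}

We first show that the noise of a generation is proportional to its defect, and then that sketching amplifies noise by at most $K$. An induction in time combines the two facts. We use the following Bernstein inequality.

\begin{lemma}[{Theorem 3.4 of \cite{pinelis}, in Bernstein form}]\label{lem:bernstein}
Let $X_0=0,X_1,\dots$ be a martingale in a Euclidean space. Suppose that its increments have norm at most $b$, and that their conditional second moments sum to at most $v$, almost surely. Then for $\eta>0$,
\[
\Pr\Big(\sup_i\|X_i\|\ge\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2v+2b\eta/3}\Big).
\]
\end{lemma}

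The following assumption is in force in all three theorems.

\begin{assumption}\label{ass:mpo}
The Markov kernel $P$ is given as an MPO of rank at most $D$. The initial function $\phi_0$ has mass one and is given as an MPS/TT of rank at most $r+1$.
\end{assumption}

\subsection{Noise of the walkers}

\begin{lemma}\label{lem:walkers}
Let $w$ have rank at most $\rho$. Create walkers from $w$ as in Section~\ref{sec:sampling}, move them independently by $t$ steps of a Markov kernel $P$, and let $W$ be their weighted sum of point masses. For $0<\eta\le1$,
\[
\Pr\big(\|W-P^tw\|_{\sk}>\eta\|w\|_1\big)\le8d\exp\Big(-\frac{N\eta^2}{40n\rho d}\Big).
\]
\end{lemma}

\begin{proof}
If $w=0$, then $W=0$. Otherwise we may assume $\|w\|_1=1$. Let
\[
w_k(x)=\sum_{(z,\omega)}\omega\,\mathbf 1[x_{1:k}=z]\,w(x),
\]
where the sum runs over the list after stage $k$. Then $w_0=w$, and $w_d=\sum_ic_i\delta_{x^i}$, where $x^i$ and $c_i$ are the initial positions and the weights of the walkers.

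At stage $k$, put $u_j(x)=\omega_j\mathbf 1[x_{1:k}=z_j]w(x)$. These functions sum to $w_{k-1}$, and they vanish for the dropped pairs. Each is $w$ times a nonnegative function, so $\sum_j\|u_j\|_1=\|w_{k-1}\|_1$. Apply \eqref{eq:lewis} with $v=(\cG_{k+1}\cdots\cG_d)(x_{k+1:d})$ and sum over $x_{k+1:d}$. This gives
\begin{equation}\label{eq:piece}
\|u_j\|_1\le2\rho\,p_j\|w_{k-1}\|_1 .
\end{equation}
By construction, $w_k$ is the average of $N$ independent draws of $u_j/p_j$.

Let $f$ map $[n]^d$ into the unit ball of a Euclidean space, and write $\langle f,u\rangle=\sum_xf(x)u(x)$. The function $g(x')=\sum_xf(x)P^t(x,x')$ also takes values in the unit ball. If $y^i$ is the final position of walker $i$, then
\[
\langle f,W-P^tw\rangle=\sum_{k=1}^d\langle g,w_k-w_{k-1}\rangle+\sum_ic_i\big(f(y^i)-g(x^i)\big).
\]
Reveal the draws one at a time, and then the positions $y^i$ as a stage $d+1$. The right-hand side is the final value of a martingale. A draw $j$ at stage $k\le d$ contributes the increment $N^{-1}\langle g,u_j/p_j-w_{k-1}\rangle$.

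Stop this martingale at the end of the first stage $k\le d$ with $\|w_k\|_1>2$, if there is one. Before stopping, \eqref{eq:piece} shows that an increment at a stage $k\le d$ has norm at most $8\rho/N$, and conditional second moment at most
\[
N^{-2}\sum_j\|u_j\|_1^2/p_j\le8\rho/N^2 .
\]
If stage $d+1$ is reached, then $|c_i|\le4\rho/N$ by \eqref{eq:piece}, and $\sum_i|c_i|=\|w_d\|_1\le2$. Its increments thus have norm at most $8\rho/N$, and their second moments sum to at most $\sum_ic_i^2\le8\rho/N$. By Lemma~\ref{lem:bernstein} with $b=8\rho/N$ and $v=16\rho d/N$, the stopped martingale reaches norm $\eta$ with probability at most $2\exp(-N\eta^2/(40\rho d))$.

To bound the probability of stopping, repeat the argument for the first $d$ stages with $\sgn w$ in place of $g$. That martingale equals $\|w_k\|_1-1$ at the end of stage $k$, so stopping forces it to exceed one. This has probability at most $2\exp(-N/(40\rho d))$. Altogether,
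\begin{equation}\label{eq:onef}
\Pr\big(\|\langle f,W-P^tw\rangle\|>\eta\big)\le4\exp\big(-N\eta^2/(40\rho d)\big).
\end{equation}
Each of the $2d-1$ sketches, equipped with the Frobenius norm, has the form $\langle f,\cdot\rangle$. Also $\|B_k\|_1\le\sqrt n\,\|B_k\|_F$. The lemma follows from \eqref{eq:onef} with $\eta/\sqrt n$ in place of $\eta$, and a union bound.
\end{proof}

\subsection{Stability of sketching}

The next lemma avoids products of core norms. For case (a) we use a telescoping sum in $\ell_1$, as in \cite{hkz}. For case (b) we use recursive halving with truncated pseudoinverses, which comes from the analysis of TT cross approximation \cite{savostyanov,osinsky,qin}.

\begin{lemma}\label{lem:stability}
If $u\in\cC$ and $\|\hat u-u\|_{\sk}\le\nu$, then $\|\cR(\hat u,\nu)-u\|_1\le K\nu$.
\end{lemma}

\begin{proof}
We omit the argument $[u]$ and mark the sketches of $\hat u$ with hats. In case (a) with $K\nu>2$, the claim follows from $\|u\|_1\le2$. In every other case $\nu\le\lambda_k$ for all $k$. By Weyl's inequality, at most $r$ singular values of $\hat A_k$ exceed $\lambda_k$. Hence the largest discarded singular value $s_k$, taken to be zero if there is none, satisfies $s_k\le\lambda_k$.

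Let $E=A_k-\hat A_k$. The matrices $Z_k\hat A_k$ and $\hat A_kZ_k$ are orthogonal projections, and
\[
A_kZ_kA_k-A_k=(\hat A_kZ_k\hat A_k-\hat A_k)+E(Z_k\hat A_k-I)+\hat A_kZ_kE+EZ_kE .
\]
Since $\|E\|_2\le\nu\le\lambda_k$, we obtain
\begin{equation}\label{eq:pinv}
\|Z_k\|_2\le1/\lambda_k,\qquad\|Z_kA_k\|_2,\ \|A_kZ_k\|_2\le2,\qquad\|A_kZ_kA_k-A_k\|_2\le s_k+3\nu .
\end{equation}

\emph{Case (a).} Here $K\nu\le2$, so $\nu\le\sigma/4$. Each singular value of $\hat A_k$ is either at most $\nu$ or at least $\sigma-\nu>\lambda_k$. Thus $s_k\le\nu$. The rank condition gives $u=M_{0,k}R_k$ with $R_k=A_k^\dagger M_{k,d}$, and $\|R_k\|_1\le2/\sigma$. Contracting this identity with the sketch functions yields
\[
M_{k,d}=A_kR_k,\qquad M_{k-1,d}=B_kR_k,\qquad B_k=B_kA_k^\dagger A_k .
\]
Put $F_0=1$ and $F_k=F_{k-1}\hat B_kZ_k$, and let $v_k=F_kM_{k,d}$. We claim that for $0\le k<d$,
\[
\|F_k\|_1\le16/\sigma,\qquad\|v_k-u\|_1\le96k\nu/\sigma^2 .
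\]
This holds for $k=0$, where $v_0=u$. Assume it for $k-1$. Since $F_{k-1}B_k=M_{0,k}[v_{k-1}]$, we have $\|F_{k-1}B_k\|_1\le\|v_{k-1}\|_1\le4$. Therefore
\[
\|F_k\|_1\le(4+16\nu/\sigma)\cdot2/\sigma\le16/\sigma .
\]
Next,
\[
v_k-v_{k-1}=F_{k-1}B_kA_k^\dagger(A_kZ_kA_k-A_k)R_k+F_{k-1}(\hat B_k-B_k)Z_kA_kR_k .
\]
By \eqref{eq:pinv}, this has norm at most $(16\nu/\sigma+32\nu/\sigma)\cdot2/\sigma=96\nu/\sigma^2$, which proves the claim. Finally, $\cR(\hat u,\nu)-v_{d-1}=F_{d-1}(\hat B_d-B_d)$ has norm at most $16\nu/\sigma$. The total error is at most $96d\nu/\sigma^2$.

\emph{Case (b).} Contracting the identities of Definition~\ref{def:class}(b) gives
\begin{equation}\label{eq:LAR}
M_{0,i}=L_iA_i,\qquad M_{i,d}=A_iR_i,\qquad u=L_iA_iR_i .
\end{equation}
For $j<i<k$, put $F=\sum_{x_{1:j}}S_jL_i$ and $G=\sum_{x_{k+1:d}}R_iT_k^\top$. Then $\|F\|_1,\|G\|_1\le\mu$, and
\[
M_{j,i}=FA_i,\qquad M_{i,k}=A_iG,\qquad M_{j,k}=FA_iG .
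\]
Let $\widetilde M_{j,k}=\hat B_{j+1}Z_{j+1}\cdots Z_{k-1}\hat B_k$ and $E_{j,k}=\widetilde M_{j,k}-M_{j,k}$. We show by induction on $l$ that
\[
\|E_{j,k}\|_1\le\mu(9\mu)^l\nu\qquad\text{whenever $2^l$ divides $j$ and $j<k\le\min\{j+2^l,d\}$}.
\]
For $l=0$ this follows from the hypothesis on $\hat B_k$. Now let $2^{l+1}$ divide $j$, let $j<k\le\min\{j+2^{l+1},d\}$, and put $i=j+2^l$. If $k\le i$, the induction hypothesis suffices. Otherwise $\lambda_i=(9\mu)^l\nu$, and $\|E_{j,i}\|_1,\|E_{i,k}\|_1\le\mu\lambda_i$. Expanding $\widetilde M_{j,k}=\widetilde M_{j,i}Z_i\widetilde M_{i,k}$ gives
\[
E_{j,k}=F(A_iZ_iA_i-A_i)G+E_{j,i}Z_iA_iG+FA_iZ_iE_{i,k}+E_{j,i}Z_iE_{i,k}.
\]
By \eqref{eq:pinv}, its norm is at most $(4+2+2+1)\mu^2\lambda_i=\mu(9\mu)^{l+1}\nu$. Taking $j=0$, $k=d$ and $l=\lceil\log_2d\rceil$ completes the proof.
\end{proof}

\subsection{Transient and stationary solutions}

We can now analyze Alg.~\ref{alg:main}. Recall that $\rho=(D+1)(r+1)$. The hypotheses below concern the exact solution $\phi_t=P^t\phi_0$, and not the random iterates.

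\begin{theorem}\label{thm:track}
Suppose that $\phi_t$ is $\epsilon_t$-close to $\cC$ for $1\le t\le T$. Let $\Lambda\ge1$ satisfy $\epsilon_s\le\Lambda\epsilon_t$ whenever $0\le t-s\le\tau$. Suppose that either $T\le\tau$ or $\alpha(\tau)\le1/(48K\Lambda^2\tau)$. If
\begin{equation}\label{eq:N}
N\ge40\,n\rho d\,(24K\Lambda\tau)^2\log(8dT\tau/\delta),
\end{equation}
then with probability at least $1-\delta$, Alg.~\ref{alg:main} satisfies
\[
\|\phi_{\theta_t}-\phi_t\|_1\le6K\epsilon_t\qquad\text{for all }0\le t\le T .
\]
\end{theorem}

\begin{proof}
Let $\eta=1/(24K\Lambda\tau)$. Condition on everything up to the computation of $\Delta_s$. Generation $s$ is created and moved with fresh randomness, and later iterates do not influence it, so Lemma~\ref{lem:walkers} applies. By a union bound over at most $T\tau$ pairs, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\|W_{s,t}-P^{t-s}\Delta_s\|_{\sk}\le\eta\|\Delta_s\|_1\qquad\text{for all $1\le s<t\le T$ with $t-s<\tau$}.
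\end{equation}

On this event we argue by induction on $t$. The case $t=0$ is trivial. Let $1\le s<t$ and $l=\lfloor(t-s)/\tau\rfloor$. Both $s$ and $s-1$ are within $(l+1)\tau$ steps of $t$. Since $\Delta_s=P(\phi_{\theta_{s-1}}-\phi_{s-1})-(\phi_{\theta_s}-\phi_s)$, the induction hypothesis gives
\[
\|\Delta_s\|_1\le6K(\epsilon_{s-1}+\epsilon_s)\le12K\Lambda^{l+1}\epsilon_t .
\]
We compare $\hat\phi_t$ with \eqref{eq:duhamel}. The generations with $l=0$ are alive and obey \eqref{eq:good}. Those with $l\ge1$ have been removed. For them we use $\|P^{t-s}\Delta_s\|_1\le\alpha(\tau)^l\|\Delta_s\|_1$, which holds because $\Delta_s$ has mass zero. Each value of $l$ occurs at most $\tau$ times, so
\[
\|\hat\phi_t-\phi_t\|_{\sk}\le12K\Lambda\tau\epsilon_t\Big(\eta+\sum_{1\le l<T/\tau}\big(\Lambda\alpha(\tau)\big)^l\Big)\le24K\Lambda\tau\eta\,\epsilon_t=\epsilon_t .
\]
In the second inequality, the sum is empty if $T\le\tau$, and otherwise $\Lambda\alpha(\tau)\le\eta/2$.

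Choose $u\in\cC$ with $\|\phi_t-u\|_1\le\epsilon_t$. Then $\|\hat\phi_t-u\|_{\sk}\le2\epsilon_t$, and Lemma~\ref{lem:stability} gives
\[
\|\cR(\hat\phi_t,2\epsilon_t)-\phi_t\|_1\le(2K+1)\epsilon_t\le3K\epsilon_t .
\]
Since $\phi_t$ has mass one, the constant function that corrects the mass has norm at most $3K\epsilon_t$ as well. This closes the induction.
\end{proof}

Condition \eqref{eq:N} involves only ratios of tolerances. We may therefore let the tolerances decay geometrically, which gives our main result.

\begin{theorem}\label{thm:main}
Suppose that $\tmix<\infty$, that $\phi_0$ is a probability distribution, and that $\phi^\star$ is $\epsilon$-close to $\cC$ for some $\epsilon\ge0$. Run Alg.~\ref{alg:main} with
\begin{itemize}
\item $\tau=\tmix\lceil2\log_2(192K\tmix)\rceil$,
\item $\epsilon_t=\epsilon+4\cdot2^{-t/\tau}$,
\item $N\ge10^5\,n\rho d\,K^2\tau^2\log(8dT\tau/\delta)$.
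\end{itemize}
Then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\phi_{\theta_t}-\phi^\star\|_1\le28K\,2^{-t/\tau}+6K\epsilon\qquad\text{for all }0\le t\le T .
\end{equation}
Any integer upper bound may be used in place of $\tmix$.
\end{theorem}

\begin{proof}
Let $l=\tau/\tmix$. Then $2^{l/2}\ge192K\tmix$, and $2^{l/2}\ge l$ because $l\ge4$. Hence $\alpha(\tau)\le2^{-l}\le1/(192K\tau)$. In particular,
\[
\|\phi_t-\phi^\star\|_1\le2\alpha(\tau)^{\lfloor t/\tau\rfloor}\le4\cdot2^{-t/\tau},
\]
so $\phi_t$ is $\epsilon_t$-close to $\cC$. The hypotheses of Theorem~\ref{thm:track} hold with $\Lambda=2$. Thus $\|\phi_{\theta_t}-\phi^\star\|_1\le6K\epsilon_t+4\cdot2^{-t/\tau}$, which implies \eqref{eq:main}.
\end{proof}

\begin{rem}[Comparison with \eqref{eq:old}]\label{rem:compare}
After $T=\lceil\tau\log_2(28K/\varepsilon)\rceil$ iterations, the error is at most $\varepsilon+6K\epsilon$. By Section~\ref{sec:complexity}, the total cost is polynomial in $d,n,D,r,\tilde r,K,\tmix,\log(1/\delta)$ and $\log(1/\varepsilon)$. If $\epsilon=0$, we can take $\varepsilon$ far below $\min\phi^\star$. Every probability is then obtained with small relative error, at a cost polynomial in $\log(1/\min\phi^\star)$.

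The constant $K$ replaces $dc_G$. For the equal mixture of the point masses at $(1,\dots,1)$ and $(2,\dots,2)$, the indicator sketches of Section~\ref{sec:examples} produce cores with $c_G=2^{d/2-1}$, while $K=384d$.

No single step has to contract. Suppose that $P$ is reversible, $\min\phi^\star>0$, and all eigenvalues but the first have modulus at most $\lambda<1$. Comparing $\|w\|_1$ with the norm $(\sum_xw(x)^2/\phi^\star(x))^{1/2}$ gives $\alpha(t)\le\lambda^t/\sqrt{\min\phi^\star}$. So $\min\phi^\star$ enters only through a logarithm in the lifetime $\tau$.

We measure the bias in $\ell_1$, whereas \cite{cky} measure it through the sketches alone. A global notion of closeness is needed for any bound on the whole distribution. Indeed, for $d>2c+1$, the uniform distribution on $\{\pm1\}^d$ and $2^{-d}(1+\frac12x_1\cdots x_d)$ have identical $c$-cluster sketches.
\end{rem}

\begin{rem}[Simulation alone is not enough]\label{rem:lower}
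Lemmas~\ref{lem:walkers} and~\ref{lem:stability} hold for every Markov kernel. If $P$ can only be simulated, we may create a single generation from a probability distribution $\phi_0$ and sketch it at time $t$. The two lemmas then bound the $\ell_1$ error by $(K+1)\epsilon_t+K\eta$ with probability $1-\delta$, provided $\eta=(40n(r+1)d\log(8d/\delta)/N)^{1/2}\le1$.

With this kind of access the term $N^{-1/2}$ cannot be removed. Let $\varepsilon\le1/4$. Let $\phi^\star_\pm$ be the product distributions on $[2]^d$ in which $x_1=1$ has probability $\frac12\pm\varepsilon$ and the other coordinates are uniform. The kernels $P_\pm(x,x')=\phi^\star_\pm(x)$ satisfy Theorem~\ref{thm:main} with $D=r=\tmix=1$, $\sigma=1/2$ and $\epsilon=0$. Since $\|\phi_+^\star-\phi_-^\star\|_1=4\varepsilon$, a method with error at most $\varepsilon$ distinguishes them. One simulated step has relative entropy at most $64\varepsilon^2/3$ between the two cases. By Pinsker's inequality, success with probability $3/4$ requires at least $3/(128\varepsilon^2)$ steps. Hence no sharper analysis of the particle algorithm of \cite{cky} can give \eqref{eq:main}.
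\end{rem}

\subsection{Metastable systems}

At low temperature $\tmix$ can be exponentially large, although relaxation inside each well is fast. The weights of the wells then depend on tiny fluxes, which short simulations never observe. High accuracy lets us compute them. As in aggregation methods \cite{kms}, we first resolve each well and then solve a small problem for the weights. Distances below are in $\ell_1$.

\begin{assumption}\label{ass:meta}
The class $\cC$ is that of Definition~\ref{def:class}(b), $\tmix<\infty$, and $\Lambda=208K$. There are an $m$-dimensional space $\cV$ of functions with $P\cV\subseteq\cV$, integers $\tau,J\ge1$, and probability distributions $\psi_1,\dots,\psi_m$ of rank at most $r+1$, such that:
\begin{enumerate}
\item[(i)] $\dist(P^\tau w,\cV)\le\|w\|_1/\Lambda$ for every $w$;
\item[(ii)] every $v\in\cV$ with $\|v\|_1\le3$ is $(16^{-J}/\Lambda)$-close to $\cC$;
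\item[(iii)] there are disjoint sets $\Omega_1,\dots,\Omega_m$ such that $P^{J\tau}\psi_i$ gives probability at least $3/4$ to $\Omega_i$.
\end{enumerate}
\end{assumption}

Here $\cV$ is the space of slow modes, and $\psi_i$ may be a point mass in the $i$-th well. The method below does not need to know $\cV$ or the sets $\Omega_i$.

Put $z_i^0=\psi_i$. For $0\le j<J$, let $z_i^{j+1}$ be the last iterate of Alg.~\ref{alg:main}, started afresh from $z_i^j$ with
\[
T=\tau,\qquad\epsilon_t=2\cdot16^{-j}\ \text{ for }t<\tau,\qquad\epsilon_\tau=2\cdot16^{-j}/\Lambda .
\]
Let $\xi=16^{-J}$. The output is $z=\sum_ic_iz_i^J$, where $c\in\mathbb R^m$ solves the least-squares problem
\begin{equation}\label{eq:ls}
\min_{\sum_ic_i=1}\ \Big\|A_1\Big[(P-I)\sum_ic_iz_i^J\Big]\Big\|_F^2+\xi^2\|c\|_2^2 .
\end{equation}

\begin{theorem}\label{thm:meta}
Let Assumption~\ref{ass:meta} hold, and let $N$ satisfy \eqref{eq:N} with $T=\tau$ and with $\delta/(mJ)$ in place of $\delta$. Then with probability at least $1-\delta$,
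\[
\|z-\phi^\star\|_1\le208\,\mu^2\sqrt m\;\tmix\,16^{-J}.
\]
\end{theorem}

\begin{proof}
Since $\cV$ is invariant, (i) implies
\begin{equation}\label{eq:slow}
\dist(P^tw,\cV)\le\dist(w,\cV),\qquad\dist(P^\tau w,\cV)\le\dist(w,\cV)/\Lambda .
\end{equation}
Taking $w=\phi^\star$ shows that $\phi^\star\in\cV$. We claim that with probability at least $1-\delta$, for all $i$ and all $j\le J$,
\begin{equation}\label{eq:rounds}
\dist(z_i^j,\cV)\le16^{-j},\qquad\|z_i^j-P^{j\tau}\psi_i\|_1\le\sum_{l=1}^j16^{-l}\le\tfrac1{15}.
\end{equation}
This holds for $j=0$ because $0\in\cV$. Assume it for some $j<J$. Then $\|P^tz_i^j\|_1\le16/15$, so a nearest point of $\cV$ to $P^tz_i^j$ has norm at most $3$. By \eqref{eq:slow} and (ii), $P^tz_i^j$ is $\epsilon_t$-close to $\cC$ for all $t\le\tau$. Except with probability $\delta/(mJ)$, Theorem~\ref{thm:track} gives
\[
\|z_i^{j+1}-P^\tau z_i^j\|_1\le12K\,16^{-j}/\Lambda .
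\]
As $(12K+1)/\Lambda\le1/16$, both parts of \eqref{eq:rounds} follow for $j+1$. A union bound over the $mJ$ runs proves the claim.

Choose $v_i\in\cV$ with $\|z_i^J-v_i\|_1\le\xi$. Then $\|v_i-P^{J\tau}\psi_i\|_1\le1/4$. For $b\in\mathbb R^m$, test against the function that equals $\sgn b_i$ on $\Omega_i$ and zero elsewhere. By (iii), $\|\sum_ib_iP^{J\tau}\psi_i\|_1\ge\|b\|_1/2$. Therefore $\|\sum_ib_iv_i\|_1\ge\|b\|_1/4$. So the $v_i$ form a basis of $\cV$, and $\phi^\star=\sum_ib_iv_i$ for some $b$ with $\|b\|_1\le4$.

For this $b$ we have $\|\sum_ib_iz_i^J-\phi^\star\|_1\le4\xi\le1/4$. Each $z_i^J$ has mass one, so $\sum_ib_i\ge3/4$. The vector $b'=b/\sum_ib_i$ is feasible in \eqref{eq:ls}, with
\[
\|b'\|_2\le6,\qquad\Big\|(P-I)\sum_ib_i'z_i^J\Big\|_1\le11\xi .
\]
Since $\|A_1[\cdot]\|_F\le\|\cdot\|_1$, the minimum in \eqref{eq:ls} is at most $(13\xi)^2$. Thus $\|c\|_1\le13\sqrt m$ and $\|A_1[(P-I)z]\|_2\le13\xi$. The function $y=(P-I)\sum_ic_iv_i$ lies in $\cV$ and satisfies
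\[
\|y-(P-I)z\|_1\le26\sqrt m\,\xi,\qquad\|A_1[y]\|_2\le39\sqrt m\,\xi .
\]

On $\cV$, the sketch $A_1$ controls the $\ell_1$ norm. Indeed, for $v\in\cV$ with $\|v\|_1=1$, condition (ii) and \eqref{eq:LAR} give
\[
1-1/\Lambda\le\mu^2\big(\|A_1[v]\|_2+1/\Lambda\big).
\]
As $\Lambda\ge4\mu^2$, it follows that $\|v\|_1\le2\mu^2\|A_1[v]\|_2$ for all $v\in\cV$. Applying this to $y$ gives $\|(P-I)z\|_1\le104\mu^2\sqrt m\,\xi$.

Finally, $z$ has mass one, so $z-\phi^\star=\sum_{t\ge0}P^t(I-P)z$. The function $(I-P)z$ has mass zero, and $\sum_{t\ge0}\alpha(t)\le2\tmix$. The theorem follows.
\end{proof}

\begin{rem}
Accuracy $\varepsilon$ takes $J=O(\log(\mu m\tmix/\varepsilon))$ rounds, so the cost depends on $\tmix$ only through its logarithm. Condition (iii) asks that the chain is likely to be in its starting well after these $J\tau$ steps. For a reversible chain, let $\cV$ be spanned by the leading $m$ eigenvectors, and let the remaining eigenvalues have modulus at most $\lambda$. The comparison of norms in Remark~\ref{rem:compare} gives (i) once $\lambda^\tau\le\sqrt{\min\phi^\star}/\Lambda$. The relevant spectral gap is thus the one after the $m$-th eigenvalue. Condition (ii) holds for every $J$ if $\cV$ is spanned by product distributions as in Section~\ref{sec:examples}.
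\end{rem}

\section{Conclusion}\label{sec:conclusion}

Letting the walkers carry the compression defect turns the additive Monte Carlo error of \cite{cky} into a relative one. The resulting iteration converges geometrically in $\ell_1$, under a low-rank hypothesis on the stationary distribution alone.

Our results are theoretical. The constants are large, the tolerances are inputs to the algorithm, and we have not tested the method numerically. For observable distributions with small singular values, the stability constant is $d^{O(\log(2\mu))}$, and we do not know a reconstruction whose constant is polynomial in $d$ and $\mu$ jointly. It also remains open to extend the analysis to quantum imaginary-time evolution, where the propagator need not be a contraction in $\ell_1$.

\end{document}
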